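# From Affine Regression to the Quadratic-Gaussian Privacy Bound: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—The privacy-distortion function is the least information about a confidential attribute $W$ that must be disclosed when a key attribute $X$ is published within a given distortion. The main theorem of Rebollo-Monedero, Forné and Domingo-Ferrer states a log-determinant lower bound on this function under mean-square error, for every joint distribution, with equality in the Gaussian case. We show that the statement is false in that generality, even if $W$ and $X$ are each standard normal. We then give a short proof of the bound when $\mathrm E[W|X]$ is affine, and of the whole jointly Gaussian case, including the optimal perturbation. The same argument gives a corrected bound without the affine hypothesis. Throughout, second moments and the differential entropy of $W$ are finite, and the covariance of $X$ is invertible.

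**Index Terms**—Privacy-distortion function, microdata anonymization, Shannon lower bound, conditional expectation, noise addition.

## 1 Introduction

Two kinds of attributes must be distinguished when records about individuals are published:

- *Key attributes*, such as age or weight, may be known to an outsider, and are perturbed before release.
- *Confidential attributes*, such as a medical measurement, are those that the outsider should be unable to infer.

Rebollo-Monedero, Forné and Domingo-Ferrer [1] measure the privacy risk by the mutual information between the confidential attributes and the perturbed key attributes, and minimize it under a distortion constraint. Their main result, [1, Theorem 2], concerns mean-square error (MSE) in arbitrary dimension and makes three assertions:

1. A function called the *quadratic-Gaussian lower bound* (QGLB) bounds the minimum risk from below, for every joint distribution.
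2. The bound is exact for jointly Gaussian attributes.
3. In that case, it is attained by an explicit linear map followed by independent Gaussian noise.

### 1.1 Contribution and Plan of this Paper

Our aim is a simpler proof of this theorem. *The theorem cannot be proved as printed, because its first assertion is false.* We give counterexamples, prove the first assertion when the regression of the confidential attributes on the key attributes is affine, and prove the other two in full. The proof, in Appendix B.1, rests on one decomposition of the confidential attributes, which gives both the bound and the rule attaining it. For nonaffine regression, the same decomposition supplies a replacement for the QGLB.

Section 2 discusses earlier work, and Section 3 lists the textbook facts used. Section 4 states the problem and the standing assumptions. The results are in Section 5, and Section 6 concludes. Proofs are in the appendices.

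## 2 Background and Motivation

The model for all arguments in this area is Shannon's treatment of the Gaussian rate-distortion function [2], [3, Sec. 10.3]. A conditional entropy is bounded by the entropy of a Gaussian error, and a backward test channel attains the bound. We use both ideas. Matrix versions are standard; Liu et al. [4], for example, use one for a related indirect source coding problem.

The only earlier proof we know of the Gaussian privacy-distortion formula for arbitrary covariances is that of [1, Appendices A.1 and B]. It proceeds in five steps:

- The problem is recast in terms of a quantization index, which is normalized by the data processing inequality.
- The conditional entropy is bounded by a Gaussian entropy.
- A nonlinear estimation constraint is relaxed to a linear one.
- All variables are replaced by Gaussian ones with the same moments.
- The resulting problem is shown, by a covariance computation, to be equivalent to the one in the QGLB.

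Our proof keeps the second step and replaces the other four by the observation that two errors are uncorrelated. The fourth step is the one that fails for general distributions.

Short arguments are known for scalars. Sankar, Rajagopalan and Poor [5] obtain the scalar Gaussian trade-off in a source coding setting, and Yachongka and Chou [6] treat an extension with side information. Closest to ours is the argument of Tripathy, Wang and Ishwar [7], also presented in [8, Eq. (11)], which subtracts a multiple of the published value from the confidential attribute. For vectors, that subtraction misses the upper matrix constraint in the QGLB. We subtract instead a linear function of the conditional mean of the key attributes. This yields the constraint at once, with no diagonalization.

Shateri and Labeau [8, Eq. (12)] also state the scalar QGLB for non-Gaussian attributes, so our counterexamples bear on that statement too. The examples are instances of *perfect privacy*, the known possibility of publishing useful data independent of the confidential attributes [9]. We know of no earlier mention of the conflict with [1].

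Our corrected bound enlarges the key attributes while charging distortion only to the original ones. This device is due to du Pin Calmon and Fawaz [10] (see [11, Sec. III]), who adjoin the confidential attributes themselves. We adjoin only their conditional mean. The correlation ratio in our scalar bound was used in privacy problems by Asoodeh, Alajaji and Linder [12].

## 3 Mathematical Conventions and Preliminaries

We write $\mu_U$ and $\Sigma_U$ for the mean and covariance of a random variable (r.v.) $U$, and $\Sigma_{UY}$ for a cross-covariance. The symbol $\preccurlyeq$ denotes the semidefinite order on symmetric matrices. Logarithms are natural, and
$$g(K)=\tfrac12\log\det(2\pi eK)$$
is the differential entropy of $\mathcal N(0,K)$. Gaussian distributions may be degenerate. A distribution without a density has entropy $-\infty$, and $g(K)=-\infty$ for singular $K$.

We use two standard facts about a square-integrable vector $U$ and an arbitrary r.v. $Y$.

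- *Orthogonality.* The error $\Delta=U-\mathrm E[U|Y]$ is orthogonal to every square-integrable function of $Y$. Hence $0\preccurlyeq\Sigma_\Delta\preccurlyeq\Sigma_U$, and $\mathrm E[U|Y]$ has the least MSE among estimates of $U$ from $Y$.
- *Maximum entropy* [3, Sec. 8.6]. We have
$$\mathrm h(U|Y)\leqslant\mathrm h(U)\leqslant g(\Sigma_U).\tag{1}$$
Equality holds throughout if $U$ is Gaussian and independent of $Y$. When $\Sigma_U$ is invertible, it holds only then.

If $\mathrm h(U)$ is finite, then $\mathrm I(U;Y)=\mathrm h(U)-\mathrm h(U|Y)$, with $+\infty$ allowed. Subtracting a function of $Y$ from $U$ leaves $\mathrm h(U|Y)$ unchanged.

## 4 Formulation of the Privacy-Distortion Trade-Off

### 4.1 Problem Statement

The confidential attributes $W$ take values in $\mathbb R^m$, and the key attributes $X$ in $\mathbb R^n$. So that the QGLB is meaningful, *we assume throughout that both have finite second moments, that $\Sigma_X$ is invertible, and that $\mathrm h(W)$ is finite.*

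Given $\mathcal D\geqslant0$, call a perturbation $\hat X$ *admissible* if $W\leftrightarrow X\leftrightarrow\hat X$ is a Markov chain and $\mathrm E\|X-\hat X\|^2\leqslant\mathcal D$. The *privacy-distortion function* is
$$\mathcal R(\mathcal D)=\inf_{\hat X\text{ admissible}}\mathrm I(W;\hat X).$$

### 4.2 The Bound in Question

Let $B=\Sigma_{WX}\Sigma_X^{-1}$, and let
$$N=W-\mu_W-B(X-\mu_X)$$
be the residual of the linear regression of $W$ on $X$. Its covariance $\Sigma_N$ is written $\Sigma_{W|X}$ in [1]. Note that $\mathrm E[W|X]$ is affine in $X$ exactly when $\mathrm E[N|X]=0$.

Call an $n\times n$ matrix $\Sigma$ *feasible* if $0\preccurlyeq\Sigma\preccurlyeq\Sigma_X$ and $\operatorname{tr}\Sigma\leqslant\mathcal D$. The QGLB [1, Eq. (6)] is
$$\mathcal R_{\mathrm{QGLB}}(\mathcal D)=\mathrm h(W)-\max_{\Sigma\text{ feasible}}g(\Sigma_N+B\Sigma B^{\mathrm T}).\tag{2}$$
The maximum is attained, because the feasible set is compact and the determinant is continuous.

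For scalars with correlation coefficient $\rho$ and $d=\mathcal D/\sigma_X^2\leqslant1$, the choice $\Sigma=\mathcal D$ is a maximizer, so
$$\mathcal R_{\mathrm{QGLB}}(\mathcal D)=\mathrm h(W)-g\big(\sigma_W^2(1-(1-d)\rho^2)\big).\tag{3}$$

## 5 Theoretical Analysis

### 5.1 Failure for General Distributions

**Proposition 1:** There are scalar $W$, $X$ and a distortion $\mathcal D$ such that $\mathcal R(\mathcal D)=0<\mathcal R_{\mathrm{QGLB}}(\mathcal D)$. This can occur even when $W$ and $X$ are each standard normal and have a positive joint density.

The examples are in Appendix A. The gap in [1] follows its Eq. (10), where $W$, $X$ and the quantization index $Q$ are taken to be jointly Gaussian while still forming a Markov chain. Passing to Gaussian variables with the same moments need not preserve that chain. The step amounts to assuming
$$\Sigma_{WQ}=B\,\Sigma_{XQ},\tag{4}$$
that is, $\mathrm E\,NQ^{\mathrm T}=0$. This holds for every square-integrable $Q$ with $W\leftrightarrow X\leftrightarrow Q$ if and only if $\mathrm E[N|X]=0$. For sufficiency, condition on $(X,Q)$; for necessity, take $Q=\mathrm E[N|X]$. This identifies the hypothesis of the next theorem.

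### 5.2 Quadratic-Gaussian Lower Bound under Affine Regression

**Theorem 2:** Let $\mathcal D\geqslant0$, under the assumptions of Section 4.1.

(i) If $\mathrm E[W|X]$ is affine in $X$, then $\mathcal R(\mathcal D)\geqslant\mathcal R_{\mathrm{QGLB}}(\mathcal D)$.

(ii) If $W$ and $X$ are jointly Gaussian, equality holds. For any maximizer $\Sigma$ in (2), with $A=\Sigma\Sigma_X^{-1}$, an optimal perturbation is
$$\hat X=(I-A)X+G,\qquad G\sim\mathcal N\big(A\mu_X,(I-A)\Sigma\big),\tag{5}$$
where $G$ is independent of $(W,X)$. If $A$ is invertible, then $G=AZ$ with $Z\sim\mathcal N(\mu_X,(I-A)\Sigma_XA^{-\mathrm T})$.

The proof is in Appendix B.1. The expression in terms of $Z$ is that of [1], while (5) also covers singular maximizers. Part (i) applies to any linear model with independent additive noise, Gaussian or not. It also applies to $W=X$, which is Shannon's case.

The wording of [1] may be read as describing *every* optimal perturbation. This stronger reading is correct whenever the minimum risk is positive.

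**Proposition 3:** If $W$ and $X$ are jointly Gaussian and $\mathcal R(\mathcal D)>0$, then every optimal rule $p_{\hat X|X}$ is given, almost surely, by (5) for some maximizer $\Sigma$.

The proof is in Appendix B.2. Positivity cannot be dropped: for $\mathcal D>\operatorname{tr}\Sigma_X$, any $\hat X$ independent of $(W,X)$ and close enough to $\mu_X$ is optimal.

### 5.3 A Lower Bound without Affine Regression

Let $V=\mathrm E[W|X]$, and stack $X$ and $V$ into a vector $T\in\mathbb R^{n+m}$. The regression of $W$ on $T$ is always linear, so the proof of Theorem 2(i) applies to $T$. For a square matrix $S$ of order $n+m$, let $S_{11}$ and $S_{22}$ be its diagonal blocks of orders $n$ and $m$.

**Theorem 4:** For every joint distribution satisfying the assumptions of Section 4.1, and every $\mathcal D\geqslant0$,
$$\mathcal R(\mathcal D)\geqslant\mathrm h(W)-\max_{\substack{0\preccurlyeq S\preccurlyeq\Sigma_T\\ \operatorname{tr}S_{11}\leqslant\mathcal D}}g(\Sigma_{W-V}+S_{22}).\tag{6}$$
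If $V$ is affine in $X$, the right-hand side equals $\mathcal R_{\mathrm{QGLB}}(\mathcal D)$.

For scalars, (3) has a closed-form correction in terms of the squared correlation ratio $\eta^2=\sigma_V^2/\sigma_W^2$, which lies in $[\rho^2,1]$.

**Proposition 5:** If $m=n=1$ and $d=\mathcal D/\sigma_X^2\leqslant1$, then
$$\mathcal R(\mathcal D)\geqslant\mathrm h(W)-g\big(\sigma_W^2(1-c^2)\big),\tag{7}$$
where $c=\max\big\{0,\ |\rho|\sqrt{1-d}-\sqrt{(\eta^2-\rho^2)d}\big\}$.

Affine regression means $\eta^2=\rho^2$, and then (7) is (3). At the other extreme, $\eta^2=1$, it is the bound of [7], [8] for rules that observe both $W$ and $X$.

Finally, for Gaussian $W$, the bound (6) is sharp up to arbitrarily small changes in $\Sigma_T$ and $\mathcal D$.

**Proposition 6:** Let $T_0=(X_0,V)$ and $N_0$ be independent zero-mean Gaussian vectors, and let $W=V+N_0$, with $\Sigma_{X_0}$ and $\Sigma_W$ invertible. Let $\beta$ be the right-hand side of (6) with $\Sigma_{T_0}$ in place of $\Sigma_T$. For every sufficiently small $\varepsilon>0$, there is a key attribute $X$ with $\|X-X_0\|\leqslant\varepsilon$ and $\mathrm E[W|X]=V$ for which
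$$\mathcal R\big((\sqrt{\mathcal D}+\varepsilon)^2\big)\leqslant\beta.$$

These three results are proved in Appendix C.

## 6 Conclusion

Under affine regression, the error in estimating $W$ from the published data is the sum of two uncorrelated terms: the regression residual, and a linear image of the error in estimating $X$. The QGLB is the maximum-entropy inequality for this sum. For jointly Gaussian attributes, it is attained by making the sum Gaussian and independent of the published data.

Without affine regression, the QGLB and its scalar form [1, Eq. (7)] may fail, and (6) and (7) above can be used instead. The convexity theorem of [1], its Gaussian formula and its Gaussian experiments are unaffected.

## Appendix A: Counterexamples

We prove Proposition 1.

*Proof:* Let $W\sim\mathcal N(0,1)$, let $J$ be an independent uniform sign, and set
$$X=2J+\operatorname{sgn}W,\qquad \hat X=2\operatorname{sgn}X=2J.$$
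Then $\hat X$ is a function of $X$, is independent of $W$, and has MSE equal to 1. Thus $\mathcal R(1)=0$. On the other hand, $\sigma_X^2=5$ and $\mathrm E\,WX=\mathrm E|W|=\sqrt{2/\pi}$. Hence $d=1/5$ and $\rho^2=2/(5\pi)$, and (3) gives
$$\mathcal R_{\mathrm{QGLB}}(1)=-\tfrac12\log\Big(1-\frac8{25\pi}\Big)>0.$$

For the second claim, let $\Phi$ be the standard normal distribution function. Take $J$ uniform on $\{0,1\}$, $U$ uniform on $(0,1)$ and $N_0\sim\mathcal N(0,1)$, all independent, and set
$$X=\Phi^{-1}\Big(\frac{J+U}2\Big),\qquad W=\frac{\Phi^{-1}(U)+N_0}{\sqrt2}.$$
Both are standard normal. Since $X$ determines $U$, the distribution of $W$ given $X$ is Gaussian with variance $1/2$, so there is a positive joint density. Given $J$, both $X$ and the zero-mean r.v. $\Phi^{-1}(U)$ are strictly increasing in $U$. Their conditional covariance is therefore positive, and so $\rho=\mathrm E\,WX>0$.

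The perturbation $\hat X=\sqrt{2/\pi}\,\operatorname{sgn}X$ has MSE $\mathcal D=1-2/\pi$. It is a function of $J$, hence independent of $W$. Thus $\mathcal R(\mathcal D)=0$, whereas (3) equals $-\frac12\log(1-2\rho^2/\pi)>0$. ■

In the first example, $V=\sqrt{2/\pi}\,\operatorname{sgn}W$, so $\eta^2=5\rho^2$. The corrected bound (7) is then positive exactly for $\mathcal D<1$, and so identifies the least distortion at which the risk vanishes.

## Appendix B: Quadratic-Gaussian Lower Bound

Translating $W$, or translating $X$ and $\hat X$ together, changes neither risk nor distortion. From now on we take $\mu_W=0$ and $\mu_X=0$, so that $W=BX+N$.

### B.1 The Bound and Its Attainment

We prove Theorem 2, using only Section 3.

*Proof:* (i) Let $\hat X$ be admissible, and put $\Delta=X-\mathrm E[X|\hat X]$. By orthogonality, $\Sigma=\Sigma_\Delta$ is feasible. The Markov chain gives $\mathrm E[N|X,\hat X]=\mathrm E[N|X]=0$, so $N$ is uncorrelated with $\Delta$. Since
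$$W=B\,\mathrm E[X|\hat X]+(N+B\Delta),$$
inequality (1) yields
$$\mathrm h(W|\hat X)=\mathrm h(N+B\Delta\,|\,\hat X)\leqslant g(\Sigma_N+B\Sigma B^{\mathrm T}).\tag{8}$$
Subtracting from $\mathrm h(W)$ proves (i).

(ii) Here $N$ is Gaussian and independent of $X$, so (i) applies. Given a maximizer $\Sigma$, realize the distribution of $(W,X)$ as $X=\hat X+\Delta$, $W=BX+N$, with independent
$$\hat X\sim\mathcal N(0,\Sigma_X-\Sigma),\qquad\Delta\sim\mathcal N(0,\Sigma),\qquad N\sim\mathcal N(0,\Sigma_N).$$
This $\hat X$ is admissible, because $N$ is independent of $(X,\hat X)$ and $\operatorname{tr}\Sigma\leqslant\mathcal D$. As $N+B\Delta$ is Gaussian and independent of $\hat X$, (8) is an equality, and $\hat X$ attains the QGLB.

To obtain (5), put $G=\hat X-(I-A)X=AX-\Delta$. It is uncorrelated with $N$, and $\Sigma_{GX}=A\Sigma_X-\Sigma=0$. By joint Gaussianity, $G$ is independent of $(W,X)$, and $\Sigma_G=-\Sigma_{G\Delta}=(I-A)\Sigma$. If $A$ is invertible, $Z=A^{-1}G$ has covariance $(I-A)\Sigma_XA^{-\mathrm T}$, since $\Sigma=A\Sigma_X$. Restoring the mean of $X$ adds $A\mu_X$ to $G$. ■

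### B.2 Description of All Optimal Rules

We prove Proposition 3.

*Proof:* If $\mathcal D=0$, then $\hat X=X$, which is (5) with $\Sigma=0$. Let $\mathcal D>0$, and write $f(\Sigma)=g(\Sigma_N+B\Sigma B^{\mathrm T})$. The maximum of $f$ over the feasible set is finite, since $t\Sigma_X$ is feasible for small $t>0$ and $f(t\Sigma_X)\geqslant g(t\Sigma_W)$.

Every maximizer has trace $\mathcal D$. Indeed, $f$ is concave, and $f(\Sigma_X)=\mathrm h(W)$ exceeds the maximum because $\mathcal R(\mathcal D)>0$. A maximizer of smaller trace could therefore be improved by a small step toward $\Sigma_X$.

Let $\hat X$ be optimal, with $\Delta$ and $\Sigma$ as in the proof of Theorem 2(i). Then $\Sigma$ is a maximizer and (8) is an equality. We draw three conclusions.

(a) Since $\operatorname{tr}\Sigma=\mathcal D$, orthogonality forces $\hat X=\mathrm E[X|\hat X]$, so $X=\hat X+\Delta$.

(b) By the equality case of (1), $N+B\Delta$ is Gaussian and independent of $\hat X$. By the Markov chain, the Gaussian vector $N$ is independent of $(X,\hat X)$. Dividing the joint characteristic function of $(N+B\Delta,\hat X)$ by that of $N$ shows that $B\Delta$ is Gaussian and independent of $\hat X$.

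(c) Let $\Delta'$ be the best linear estimate of $\Delta$ from $B\Delta$. Then $B\Delta'=B\Delta$ and $\Sigma_{\Delta'}\preccurlyeq\Sigma$, so $\Sigma_{\Delta'}$ is also a maximizer. Hence $\mathrm E\|\Delta-\Delta'\|^2=\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_{\Delta'}=0$, and $\Delta$ is a linear function of $B\Delta$.

By (b) and (c), $\Delta$ is Gaussian and independent of $\hat X$. By (a) and another division of characteristic functions, $\hat X\sim\mathcal N(0,\Sigma_X-\Sigma)$. Thus $(X,\hat X)$ has the distribution constructed in Appendix B.1. ■

## Appendix C: Bounds without Affine Regression

### C.1 The General Bound

We prove Theorem 4.

*Proof:* For admissible $\hat X$, write $T-\mathrm E[T|\hat X]=(\Delta_1,\Delta_2)$, and let $S$ be its covariance. By orthogonality, $S$ satisfies the constraints in (6). The Markov chain gives $\mathrm E[W-V|X,\hat X]=0$, so $W-V$ is uncorrelated with $\Delta_2$. By (1),
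$$\mathrm h(W|\hat X)=\mathrm h(W-V+\Delta_2\,|\,\hat X)\leqslant g(\Sigma_{W-V}+S_{22}),$$
which proves (6).

If $V=BX$, then $W-V=N$ and $T=LX$, where $L=\binom IB$. Any $S$ with $0\preccurlyeq S\preccurlyeq L\Sigma_XL^{\mathrm T}$ has its range inside that of $L$, so $S=LS_{11}L^{\mathrm T}$. The matrices allowed in (6) are therefore exactly $L\Sigma L^{\mathrm T}$ with $\Sigma$ feasible. For these, $S_{22}=B\Sigma B^{\mathrm T}$, which gives (2). ■

### C.2 The Scalar Bound

We prove Proposition 5.

*Proof:* Rescale so that $\sigma_W=\sigma_X=1$. If $d=1$, then $c=0$ and (7) follows from (1), so let $d<1$. For admissible $\hat X$, put $M=\mathrm E[X|\hat X]$ and $s=\mathrm E(X-M)^2\leqslant d$. Then
$$\mathrm E\,XM=\mathrm E\,M^2=1-s,\qquad \mathrm E\big(M-(1-s)X\big)^2=s(1-s).$$
The r.v. $V-\rho X$ is orthogonal to $X$ and has variance $\eta^2-\rho^2$. Using the Markov chain,
$$\mathrm E\,WM=\mathrm E\,VM=\rho(1-s)+\mathrm E\big[(V-\rho X)(M-(1-s)X)\big].$$
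By the Cauchy-Schwarz inequality, the correlation coefficient of $W$ and $M$ has absolute value at least $|\rho|\sqrt{1-s}-\sqrt{(\eta^2-\rho^2)s}$. Since $s\leqslant d$, that absolute value is at least $c$. Hence $W-aM$ has variance at most $1-c^2$ for some constant $a$, and (1) gives $\mathrm h(W|\hat X)\leqslant g(1-c^2)$. ■

### C.3 Sharpness

We prove Proposition 6, by hiding $V$ in the fine detail of $X$. We use the Borel isomorphism theorem [13, Theorem 15.6]: between any two uncountable Borel subsets of Euclidean spaces there is a bijection measurable in both directions.

*Proof:* Partition $\mathbb R^n$ into half-open cubes of diameter $\varepsilon$, and for each cube $C$ choose such a bijection from $C\times\mathbb R^m$ to $C$. Let $X$ be the image of $T_0$ under the combined map. Then $\|X-X_0\|\leqslant\varepsilon$, so $\Sigma_X$ is invertible for small $\varepsilon$. Each of $X$ and $T_0$ is a measurable function of the other, so $\mathrm E[W|X]=V$.

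Let $S$ attain the maximum defining $\beta$. Realize $T_0=Y+\Delta$, with $Y\sim\mathcal N(0,\Sigma_{T_0}-S)$, $\Delta\sim\mathcal N(0,S)$ and $N_0$ independent. Let $\hat X$ consist of the first $n$ coordinates of $Y$. Then $W\leftrightarrow X\leftrightarrow\hat X$, since $N_0$ is independent of $(X,\hat X)$. By the triangle inequality, $\mathrm E\|X-\hat X\|^2\leqslant(\sqrt{\mathcal D}+\varepsilon)^2$. Finally, the equality case of (1) gives
$$\mathrm I(W;\hat X)\leqslant\mathrm I(W;Y)=\mathrm h(W)-g(\Sigma_{N_0}+S_{22})=\beta.\qquad\blacksquare$$
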